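# A Pipelined MGRIT Method and Sharp Critical-Path Bounds for Semilinear Parabolic Stochastic Equations with Bounded Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many consecutive operations are needed to reproduce an $N$-step exponential Euler trajectory of a semilinear parabolic stochastic equation with root-mean-square error $N^{-p}$, for any fixed $p>0$. The drift and the multiplicative noise coefficient are bounded and globally Lipschitz, and an exponential step of any length has unit cost. We introduce a multigrid reduction-in-time (MGRIT) iteration in which all levels work simultaneously with delayed corrections. Under a Hölder condition on the derivatives of the coefficients, it converges geometrically and uniformly in the number of levels. It then needs $O(N)$ work and a critical path of length $O(\log N)$, and it evaluates no derivatives. The condition covers one-dimensional stochastic heat equations with multiplicative space-time white noise. We also prove matching worst-case lower bounds for randomized algorithms with polynomially many processors, each of which reads from one other processor per round. The optimal critical path has order $(\log N)^{2-\nu}$ when the derivatives have modulus of continuity $\exp(-\alpha\log^\nu(1/\delta))$, $0<\nu\le1$. It has order $\log^2N/\log\log N$ when the coefficients are only Lipschitz.

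## 1 Introduction

Sequential integration with $N$ time steps performs $N$ operations, each of which waits for its predecessor. Parallel-in-time methods try to shorten this chain, called the critical path, without substantially increasing the total work. For a linear equation with additive noise and a computable semigroup, the trajectory is a prefix sum. It can be computed with $O(N)$ work and critical path $O(\log N)$ [13]. We ask whether nonlinear stochastic equations allow the same.

The parareal method [14] and its multilevel extension MGRIT [8] correct coarse propagators by fine ones. Multilevel bounds for linear deterministic problems are given in [10]. Bréhier and Wang [3] analyzed parareal for parabolic equations with additive noise and showed the advantage of an exponential coarse propagator. Maxwell equations with multiplicative noise are treated in [19]. Our starting point is the work of Zhang and Xu [18], who proved mean-square convergence of three-level MGRIT for linear equations with additive noise. They measured the benefit of the third level by the critical path in a unit-cost model. With at least one iteration, their count is of order at least $N^{1/2}$.

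Adding levels does not by itself give a logarithmic critical path. A V-cycle visits about $\log N$ levels in succession, so a fixed contraction factor leads to the bound $O(\log^2N)$ for algebraic accuracy. Polylogarithmic methods for linear parabolic problems go back at least to [11], and logarithmic lower bounds to [17]. Picard iteration with prefix sums gives $O(\log^2N/\log\log N)$, with superlinear work. Newton-type methods [2,12] need fewer iterations, but their prefix computations multiply Jacobian matrices, which is not a single-step operation for a partial differential equation. The bounds for parallel sampling in [20,7] count rounds of evaluations and do not charge for combining the results.

The main difficulty is that information needs about $\log N$ operations to cross the hierarchy. Within a logarithmic critical path it can cross only a bounded number of times, so the coarse levels must keep iterating with outdated fine-level corrections. We show that the sensitivity of a correction to the current iterate decays along the hierarchy fast enough to offset its age. The modal factor $1\wedge J_2z_p$ in [18] is a three-level instance of such decay. For nonlinear equations the decay depends on the smoothness of the coefficients, and we prove that no algorithm in our model avoids this dependence.

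We consider
$$
\mathrm du=(Au+F(u))\,\mathrm dt+G(u)\,\mathrm dW,\qquad u(0)=u_0,\qquad 0\le t\le T. \tag{1.1}
$$
Here $A$ generates an analytic semigroup, and $F,G$ are bounded and Lipschitz in the sense of Section 2. No self-adjointness or commutativity is assumed. Exponential Euler propagators are used on every level. Our results are the following.

1. Under a Hölder condition on the derivatives of $F$ and $G$, a pipelined MGRIT iteration converges geometrically, uniformly in the number of levels. Each iteration lengthens the critical path by only a constant. The whole fine trajectory is obtained with error $N^{-p}$, work $O(N)$, and critical path $O(\log N)$ (Theorem 4.1 and Corollary 1).

2. For Lipschitz coefficients, every algorithm in the model of Section 2 with polynomially many processors needs $\Omega(\log^2(1/\varepsilon)/\log\log(1/\varepsilon))$ rounds to reach error $\varepsilon$ in the worst case. This holds already for stochastic differential equations of polylogarithmic dimension with one Brownian motion (Theorem 5.1).

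3. On a scale of smoothness classes $0\le\nu\le1$ joining these two cases, the optimal worst-case critical path has order
$$
\Gamma_\nu(N):=\frac{\log^2N}{\log^\nu N+\log\log N}.
$$
The pipelined iteration attains it for every $\nu>0$, and Picard iteration attains it for $\nu=0$ (Theorem 5.2).

Concurrent work on all multigrid levels was proposed for elliptic problems in [9], and pipelining across time slices appears in [1,20]. Our lower bound combines two familiar ideas: stages that must be discovered in order, as in [15], and the limited growth of a processor's knowledge, as in [4].

Section 2 states the assumptions and the cost models, and Section 3 defines the iteration. Section 4 contains the error analysis. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Problem setting and preliminaries

Let $H$ and $U$ be real separable Hilbert spaces, and write $\|\cdot\|$ for the norm of $H$. Let $W$ be a cylindrical Wiener process on $U$ with respect to a filtration $(\mathcal F_t)_{t\ge0}$ satisfying the usual conditions.

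Let $A$ generate an analytic semigroup $S(t)$ on $H$. Choose $\Lambda=\lambda_0-A$ so that $-\Lambda$ generates an exponentially stable semigroup. There is $C_A\ge1$ such that
$$
\|\Lambda^{-s}\|\le C_A,\qquad \|\Lambda^sS(t)\|\le C_At^{-s},\qquad \|\Lambda^{-s}(S(t)-\mathrm{Id})\|\le C_At^s \tag{2.1}
$$
for $0\le s\le1$ and $0<t\le1$; see [16, Section 2.6]. By the semigroup property, these bounds extend to bounded time intervals. The case $A=0$, $\Lambda=\mathrm{Id}$ is included.

For $|s|\le1$, let $H_s$ be the fractional power space with norm $\|x\|_s=\|\Lambda^sx\|$. Set
$$
\mathcal Y_s:=H_s\times\mathcal L_2(U,H_s),\qquad \mathcal N:=(F,G),
$$
where $\mathcal L_2$ denotes the Hilbert–Schmidt operators. The norm of $\mathcal Y_s$ is the maximum of the two component norms, and $S(t)$ acts on both components.

**Assumption 1.** There are $\gamma\ge0$, $\eta>0$, and $M\ge1$ with $\beta:=\frac12-\gamma-2\eta>0$ such that $u_0$ is deterministic, $\|u_0\|_\eta\le M$, and
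$$
\|\mathcal N(x)\|_{\mathcal Y_{-\gamma}}\le M,\qquad \|\mathcal N(x)-\mathcal N(y)\|_{\mathcal Y_{-\gamma}}\le M\|x-y\|,\qquad x,y\in H.
$$

For $\alpha,\nu\in(0,1]$, define $\omega(0):=0$ and
$$
\omega(\delta):=\exp\bigl(-\alpha(\log_+(1/\delta))^\nu\bigr),\qquad\delta>0.
$$
For $\nu=1$ this is the Hölder modulus $(1\wedge\delta)^\alpha$.

**Assumption 2.** For all $x,y\in H$ and $v\in H_\eta$,
$$
\|\mathcal N(x+v)-\mathcal N(x)-\mathcal N(y+v)+\mathcal N(y)\|_{\mathcal Y_{-\gamma}}\le M\|v\|_\eta\,\omega(\|x-y\|).
$$

The value $\nu=0$ means that Assumption 2 is not imposed, and we then put $\omega\equiv1$. A Fréchet derivative with modulus of continuity $\omega$ is sufficient for Assumption 2, up to the value of $M$. The stronger norm on $v$ also admits Nemytskii operators.

**Example.** Consider
$$
\partial_tu=\partial_x^2u+f(u)+g(u)\dot W
$$
on $(0,1)$ with Dirichlet conditions and space-time white noise. Let $f,g$ be bounded, with bounded Hölder continuous derivatives. Take $H=U=L^2(0,1)$, $\Lambda=-A$, $\gamma=0.3$, $\eta=0.05$, and $u_0\in H_\eta$. The operator $M_\varphi$ of multiplication by a bounded function $\varphi$ satisfies
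$$
\|\Lambda^{-\gamma}M_\varphi\|_{\mathcal L_2}^2=\sum_{j\ge1}(\pi j)^{-4\gamma}\|\sqrt2\,\varphi\sin(\pi j\,\cdot)\|^2\le C\|\varphi\|^2 .
$$
This gives Assumption 1. Let $\alpha\le0.2$ be a Hölder exponent of $f'$ and $g'$. The four-term differences of $f$ and $g$ are bounded pointwise by $C|v||x-y|^\alpha$, and hence in $L^2$ by $C\|v\|_{L^{2/(1-\alpha)}}\|x-y\|^\alpha$. They are also bounded by $C\|v\|$. Since $H_\eta\subset L^{2/(1-\alpha)}$, Assumption 2 holds with $\nu=1$.

Our upper bounds use the *unit-cost model*. An operation is one exponential Euler step, one application of some $S(t)$, or one addition or subtraction of two vectors or Wiener increments. The work is the number of operations. The critical path is the length of the longest chain of dependent operations.

Our lower bounds hold in a more permissive model. A *parallel algorithm* has $P$ processors with unlimited memory, and all measurable local computations are free. Initially each processor knows $A$, $u_0$, the entire path of $W$, and a common random seed. In each *round*, every processor does two things:

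- it selects one processor and copies that processor's memory, as it was after the preceding round;
- it then selects $y\in H$ and receives $\mathcal N(y)$.

Both selections may depend on everything it knows. One designated processor returns the output. A unit-cost computation with work $w$ and critical path $r$ can be carried out by $w$ processors in $2r$ rounds.

The constants $C,c>0$ depend only on $C_A,M,\gamma,\eta,\alpha,\nu$ and an upper bound for $T$, unless stated otherwise.

## 3 Multilevel temporal discretization and pipelined MGRIT iteration

Let $N=J2^L$ with $1\le J\le L$, and put $h=T/N$ and $t_n=nh$. Arbitrary $N$ is treated in Corollary 1. For $I=(a,b]$ and an $\mathcal F_a$-measurable $x$, the exponential Euler propagator is
$$
\Phi_I(x):=S(b-a)\bigl(x+(b-a)F(x)+G(x)(W(b)-W(a))\bigr).
$$
All levels use the same Wiener path. The reference trajectory is
$$
X(0)=u_0,\qquad X(t_{n+1})=\Phi_{(t_n,t_{n+1}]}(X(t_n)).
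$$

The dyadic subintervals of $(0,T]$ of length $T2^{-\ell}$, $0\le\ell\le L$, form a binary tree, and we call $\ell$ the depth. An interval $I=(a,b]$ of depth less than $L$, with midpoint $m$, has children $I^-=(a,m]$ and $I^+=(m,b]$. A leaf $I$ contains $J$ fine steps, whose composition is denoted by $\Psi_I$.

The unknowns are the states $x^k(a)$ at the left endpoints of the leaves and the full approximation scheme (FAS) corrections $\tau_I^k$. Set $\tau_I^{-1}:=0$ and $x^k(0):=u_0$. For $k\ge0$ and every interval $I=(a,b]$ that is not a leaf, define
$$
x^k(m):=\Phi_{I^-}(x^k(a))+\tau_{I^-}^{k-1}, \tag{3.1}
$$
$$
\tau_I^k:=\Phi_{I^+}(x^k(m))+\tau_{I^+}^{k-1}-\Phi_I(x^k(a)). \tag{3.2}
$$
A leaf performs one fine step per iteration and renews its correction every $J$ iterations. With $\pi(k):=J\lfloor(k+1)/J\rfloor-J$, a leaf $I=(a,b]$ has
$$
\tau_I^k:=\begin{cases}\Psi_I(x^{\pi(k)}(a))-\Phi_I(x^{\pi(k)}(a)),&\pi(k)\ge0,\\0,&\pi(k)<0.\end{cases} \tag{3.3}
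$$
Note that $k-2J\le\pi(k)\le k$. After iteration $K$, each leaf performs its $J$ fine steps starting from $x^K(a)$. This gives the output $X^{(K)}(t_n)$ for $t_n\in I$, and we set $X^{(K)}(0)=u_0$. By induction, $x^k(a)$ is $\mathcal F_a$-measurable and $\tau^k_{(a,b]}$ is $\mathcal F_b$-measurable.

The usual V-cycle with F-relaxation would form $\tau_I^k$ from the new corrections $\tau_{I^\pm}^k$, which requires a sweep from the leaves to the root. Here the old corrections are used, so successive iterations can overlap.

**Lemma 1.** *The output $X^{(K)}$ can be computed with work $O(N+2^LK)$ and critical path $O(L+K)$.*

*Proof.* Summing the Wiener increments within the leaves and then up the tree takes work $O(N)$ and critical path $J+L$.

Let an interval of depth $\ell$ execute iteration $k$ at stage $\ell+2k$. Its parent supplies $x^k(a)$ at stage $\ell+2k-1$. Its children supply $\tau_{I^\pm}^{k-1}$ at stage $(\ell+1)+2(k-1)=\ell+2k-1$. A leaf that starts evaluating $\Psi_I$ in iteration $iJ$ finishes in iteration $iJ+J-1$, as (3.3) requires. Thus there are $L+2K+1$ stages, and each interval performs $O(1)$ operations per iteration. The final fine steps add work $N$ and critical path $J\le L$. ∎

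## 4 Error analysis and convergence of the pipelined iteration

We represent every error as a convolution of a predictable integrand. We then estimate the change in the integrand between adjacent levels and solve the resulting delayed recursion. Lemmas 2 and 3 use only Assumption 1. From Lemma 4 on, Assumption 2 holds with $\nu\in(0,1]$. Decreasing $\alpha$ weakens that assumption, so we may suppose that $\alpha\le\beta/2$.

### 4.1 Convolution and interlevel estimates

For a predictable process $Y=(Y',Y'')$ with values in $\mathcal Y_{-\gamma-\eta}$ and for $\kappa\ge1$, define
$$
\mathcal I_{a,t}Y:=\int_a^tS(t-s)Y'(s)\,\mathrm ds+\int_a^tS(t-s)Y''(s)\,\mathrm dW(s),
$$
$$
[Y]_\kappa:=\sup_s\,\mathrm e^{-\kappa s}\|Y(s)\|_{L^2(\Omega;\mathcal Y_{-\gamma-\eta})}.
$$
The supremum is taken over the interval on which $Y$ is defined. We write $\mathcal I_I=\mathcal I_{a,b}$ for $I=(a,b]$. The semigroup property gives
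$$
\Phi_I(x)=S(b-a)x+\mathcal I_I\bigl(S(\cdot-a)\mathcal N(x)\bigr). \tag{4.1}
$$

**Lemma 2.** *For $0\le a\le t\le T$,*
$$
\mathrm e^{-\kappa t}\|\mathcal I_{a,t}Y\|_{L^2(\Omega;H_\eta)}\le C\kappa^{-\beta}[Y]_\kappa,\qquad
\mathrm e^{-\kappa t}\|\mathcal I_{a,t}Y\|_{L^2(\Omega;H)}\le C(t-a)^\eta\kappa^{-\beta}[Y]_\kappa .
$$

*Proof.* Use (2.1), with the Cauchy–Schwarz inequality for the drift and Itô's isometry for the noise. The square of the first expression is at most
$$
C[Y]_\kappa^2\int_0^{t-a}\mathrm e^{-2\kappa r}r^{-2(\gamma+2\eta)}\,\mathrm dr\le C\kappa^{-2\beta}[Y]_\kappa^2 .
$$
For the second expression, the kernel is $r^{-(\gamma+\eta)}\le(t-a)^\eta r^{-(\gamma+2\eta)}$. ∎

**Lemma 3.** *For fine grid points $a\le t$ and all $r\ge2$,*
$$
\|X(t)-X(a)\|_{L^r(\Omega;H)}\le Cr(t-a)^\eta .
$$

*Proof.* Let $Y^{\rm ref}(s):=S(s-t_n)\mathcal N(X(t_n))$ for $s\in(t_n,t_{n+1}]$. This process is bounded by $C$ in $\mathcal Y_{-\gamma}$, and
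$$
X(t)=S(t-a)X(a)+\mathcal I_{a,t}Y^{\rm ref}. \tag{4.2}
$$
Burkholder's inequality [5, Section 4.6] bounds the $L^r$ norm of a Hilbert-space-valued integral $\int Z\,\mathrm dW$ by $Cr(\int\|Z\|_{L^r(\Omega;\mathcal L_2)}^2\,\mathrm ds)^{1/2}$, with an absolute constant $C$. Since $\gamma+\eta<\frac12$, it gives
$$
\|X(a)\|_{L^r(\Omega;H_\eta)}\le Cr,\qquad \|\mathcal I_{a,t}Y^{\rm ref}\|_{L^r(\Omega;H)}\le Cr(t-a)^{1/2-\gamma}.
$$
The claim follows from (4.2) and the last bound in (2.1). ∎

Put
$$
\mathcal D_t(\xi):=\mathcal N(X(t)+\xi)-\mathcal N(X(t)),\qquad \theta:=\frac{\alpha\eta\log2}{8},\qquad w_\ell:=\mathrm e^{-4\theta\ell^\nu}.
$$
The function $z\mapsto z^\nu$ is subadditive and satisfies $z^\nu\le1+z$. Hence
$$
\omega(\delta)\le\mathrm e\,\omega(z)\max\{1,\delta/z\}^\alpha,\qquad \delta\ge0,\ z>0. \tag{4.3}
$$
For $0<t\le T2^{-\ell}$, subadditivity and $\eta\log2<1$ give $(\log_+t^{-\eta})^\nu\ge\eta(\log2)\ell^\nu-C$. Therefore
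$$
t^\eta+\omega(t^\eta)^{1/2}\le Cw_\ell,\qquad 0\le t\le T2^{-\ell}. \tag{4.4}
$$

The next lemma gives the decay along the hierarchy. It requires temporal regularity only of the reference trajectory.

**Lemma 4.** *Let $a\le m$ be fine grid points with $m-a\le T2^{-\ell}$. Let $\xi_a\in L^2(\Omega,\mathcal F_a;H_\eta)$ and $\xi_m=S(m-a)\xi_a+\mathcal I_{a,m}Y$. Then, for every $R\ge2$,*
$$
\begin{aligned}
&\mathrm e^{-\kappa m}\|\mathcal D_m(\xi_m)-S(m-a)\mathcal D_a(\xi_a)\|_{L^2(\Omega;\mathcal Y_{-\gamma-\eta})}\\
&\qquad\le Cw_\ell\Bigl(R^\alpha\mathrm e^{-\kappa a}\|\xi_a\|_{L^2(\Omega;H_\eta)}+\kappa^{-\beta}[Y]_\kappa+\mathrm e^{-R/2}\Bigr).
\end{aligned}
$$

*Proof.* We may assume $m>a$. Split the difference as
$$
\bigl(\mathcal D_m(\xi_m)-\mathcal D_m(\xi_a)\bigr)+\bigl(\mathrm{Id}-S(m-a)\bigr)\mathcal D_a(\xi_a)+\bigl(\mathcal D_m(\xi_a)-\mathcal D_a(\xi_a)\bigr).
$$
By Assumption 1 and (2.1), the first two terms together have norm at most
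$$
C(m-a)^\eta\|\xi_a\|_\eta+C\|\mathcal I_{a,m}Y\|.
$$
Lemma 2 and (4.4) give the required bound for them.

Let $Z$ be the $\mathcal Y_{-\gamma}$ norm of the third term. Put $z=(m-a)^\eta$ and $\Xi=\max\{1,\|X(m)-X(a)\|/z\}$. Assumption 1 gives $Z\le4M$. Assumption 2 and (4.3) give $Z\le C\|\xi_a\|_\eta\,\omega(z)\Xi^\alpha$. Combine these bounds with exponents $1/R$ and $1-1/R$. Since $\omega\le1\le\Xi$,
$$
Z\le C\omega(z)^{1/2}\,\Xi^\alpha\,\|\xi_a\|_\eta^{1-1/R}.
$$
Lemma 3 implies $\|\Xi^\alpha\|_{L^{2R}}\le CR^\alpha$. Hölder's inequality and (4.4) now yield
$$
\|Z\|_{L^2}\le Cw_\ell R^\alpha\|\xi_a\|_{L^2(\Omega;H_\eta)}^{1-1/R}.
$$
For $y\ge0$ we have $y^{1-1/R}\le\mathrm e\,(y+\mathrm e^{-R})$, as one sees by treating $y\ge\mathrm e^{-R}$ and $y<\mathrm e^{-R}$ separately. Since $R^\alpha\mathrm e^{-R}\le C\mathrm e^{-R/2}$, the proof is complete. ∎

### 4.2 Coupled error propagation

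For $I=(a,b]$, let $\tau_I^*:=X(b)-\Phi_I(X(a))$. The pair $(X,\tau^*)$ satisfies (3.1), (3.2), and the first line of (3.3). Define
$$
\xi^k(a):=x^k(a)-X(a),\qquad D_I^k(s):=S(s-a)\mathcal D_a(\xi^k(a)),\quad s\in I.
$$
On a leaf $I$, let $\tilde\xi_I^k(t_n)$ be the error of the fine trajectory started from $x^k(a)$. Put
$$
\tilde D_I^k(s):=S(s-t_n)\mathcal D_{t_n}(\tilde\xi_I^k(t_n)),\qquad s\in(t_n,t_{n+1}]\subset I.
$$
By (4.1),
$$
\tilde\xi_I^k(t_n)=S(t_n-a)\xi^k(a)+\mathcal I_{a,t_n}\tilde D_I^k. \tag{4.5}
$$

**Lemma 5.** *We have $\tau_I^k-\tau_I^*=\mathcal I_I\Sigma_I^k$, where the predictable processes $\Sigma_I^k$ are defined as follows. Initially,*
$$
\Sigma_I^{-1}(s)=S(s-a)\mathcal N(X(a))-Y^{\rm ref}(s).
$$
*If $I$ is not a leaf and $k\ge0$, then*
$$
\Sigma_I^k(s)=\begin{cases}\Sigma_{I^-}^{k-1}(s),&s\in I^-,\\[2pt]
\Sigma_{I^+}^{k-1}(s)+S(s-m)\bigl[\mathcal D_m(\xi^k(m))-S(m-a)\mathcal D_a(\xi^k(a))\bigr],&s\in I^+.\end{cases} \tag{4.6}
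$$
*On a leaf, $\Sigma_I^k=\tilde D_I^{\pi(k)}-D_I^{\pi(k)}$ if $\pi(k)\ge0$, and $\Sigma_I^k=\Sigma_I^{-1}$ otherwise. Moreover, with $Y_I^k:=D_I^k+\Sigma_I^{k-1}$,*
$$
\xi^k(m)=S(m-a)\xi^k(a)+\mathcal I_{I^-}Y_{I^-}^k. \tag{4.7}
$$

*Proof.* The initial formula follows from (4.1) and (4.2). The formula on the leaves follows from (4.1) and (4.5).

Suppose that the representation holds for $k-1$. Subtracting the reference identity from (3.1) gives (4.7). Doing the same in (3.2) and inserting (4.7), we obtain
$$
\begin{aligned}
\tau_I^k-\tau_I^*&=S(b-m)\xi^k(m)+\mathcal I_{I^+}Y_{I^+}^k-S(b-a)\xi^k(a)-\mathcal I_ID_I^k\\
&=S(b-m)\mathcal I_{I^-}Y_{I^-}^k+\mathcal I_{I^+}Y_{I^+}^k-\mathcal I_ID_I^k .
\end{aligned}
$$
The integrand is thus $Y_{I^\pm}^k-D_I^k$ on $I^\pm$. Since $D_{I^-}^k=D_I^k$ on $I^-$, this is (4.6). ∎

We measure the errors by
$$
E_k:=\max_a\,\mathrm e^{-\kappa a}\|\xi^k(a)\|_{L^2(\Omega;H_\eta)},\qquad Q_k:=\max_I[Y_I^k]_\kappa,\qquad B_\ell^k:=\max_{I\text{ of depth }\ell}[\Sigma_I^k]_\kappa .
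$$
They are finite by Lemmas 2 and 5 and the boundedness of $\mathcal N$.

**Lemma 6.** *There are constants $\kappa_0$ and $C_1$ such that the following hold for $\kappa\ge\kappa_0$, $R\ge2$, and $k\ge0$. First,*
$$
\max_{0\le n\le N}\mathrm e^{-\kappa t_n}\|X^{(k)}(t_n)-X(t_n)\|_{L^2(\Omega;H)}\le CQ_k,\qquad Q_k\le2\max_\ell B_\ell^{k-1}. \tag{4.8}
$$
*Second, $B_\ell^{-1}\le C_1w_\ell$. Third, with $q_k:=R^\alpha\kappa^{-\beta}Q_k+\mathrm e^{-R/2}$,*
$$
B_\ell^k\le B_{\ell+1}^{k-1}+C_1w_\ell\,q_k\quad(\ell<L),\qquad B_L^k\le C_1w_L\,q_{\pi(k)}\quad(\pi(k)\ge0). \tag{4.9}
$$

*Proof.* Start from $\xi^k(0)=0$ and apply (4.7) down the tree. This gives $\xi^k(t)=\mathcal I_{0,t}Y$, where $Y=Y_I^k$ on each interval $I$ of the binary decomposition of $(0,t]$. Lemma 2 therefore gives
$$
E_k\le C\kappa^{-\beta}Q_k, \tag{4.10}
$$
with no dependence on the number of these intervals. Since $[D_I^k]_\kappa\le CE_k$,
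$$
Q_k\le C\kappa^{-\beta}Q_k+\max_\ell B_\ell^{k-1}.
$$
For large $\kappa_0$ this proves the second bound in (4.8).

On a leaf, let $\tilde E:=\max_n\mathrm e^{-\kappa t_n}\|\tilde\xi_I^k(t_n)\|_{L^2(\Omega;H_\eta)}$. Then $[\tilde D_I^k]_\kappa\le C\tilde E$, and (4.5) gives $\tilde E\le CE_k+C\kappa^{-\beta}\tilde E$. After increasing $\kappa_0$,
$$
\tilde E+[\tilde D_I^k]_\kappa\le CE_k. \tag{4.11}
$$
Together with (4.10), this proves the first bound in (4.8).

For $s\in(t_n,t_{n+1}]\subset I$,
$$
\Sigma_I^{-1}(s)=S(s-t_n)\bigl[(S(t_n-a)-\mathrm{Id})\mathcal N(X(a))+\mathcal N(X(a))-\mathcal N(X(t_n))\bigr].
$$
Hence $B_\ell^{-1}\le Cw_\ell$ by (2.1), Lemma 3, and (4.4).

The first bound in (4.9) follows from (4.6), Lemma 4 applied to (4.7), and (4.10). For the second, let $i=\pi(k)$. On $(t_n,t_{n+1}]$,
$$
\tilde D_I^i(s)-D_I^i(s)=S(s-t_n)\bigl[\mathcal D_{t_n}(\tilde\xi_I^i(t_n))-S(t_n-a)\mathcal D_a(\xi^i(a))\bigr].
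$$
Apply Lemma 4 to (4.5), and use (4.10) and (4.11). ∎

### 4.3 Convergence, work, and critical path

**Theorem 4.1.** *Let Assumptions 1 and 2 hold with $\nu\in(0,1]$. For all $1\le J\le L$ and $K\ge0$,*
$$
\max_{0\le n\le N}\|X^{(K)}(t_n)-X(t_n)\|_{L^2(\Omega;H)}\le C\exp(-cKL^{\nu-1}).
$$
*In particular, for $\nu=1$ the bound is $C\mathrm e^{-cK}$, uniformly in the number of levels.*

*Proof.* Define
$$
\rho:=\exp(-\theta L^{\nu-1}),\qquad V_\ell:=\sum_{j\ge\ell}\mathrm e^{-\theta j^\nu},\qquad C_0:=2C_1 .
$$
The sum $V_0$ is finite. Since $\ell L^{\nu-1}\le\ell^\nu$ for $0\le\ell\le L$,
$$
w_\ell\le\rho^{3\ell}\mathrm e^{-\theta\ell^\nu}. \tag{4.12}
$$
Choose
$$
R:=2+2\theta KL^{\nu-1},\qquad \kappa:=C_2\sqrt R .
$$
Then $\mathrm e^{-R/2}\le\rho^K$. Because $\alpha\le\beta/2$, we also have $R^\alpha\kappa^{-\beta}\le C_2^{-\beta}$. Fix $C_2\ge\kappa_0$ so large that $2C_0V_0\mathrm e^\theta C_2^{-\beta}\le1$.

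We claim that
$$
B_\ell^k\le C_0\rho^{k+\ell}V_\ell,\qquad -1\le k\le K,\quad 0\le\ell\le L. \tag{4.13}
$$
For $k=-1$ this follows from Lemma 6 and (4.12). Let $0\le k\le K$, and assume the claim for smaller indices. For $0\le i\le k$, (4.8) gives $Q_i\le2C_0V_0\rho^{i-1}$. Since $\rho^{-1}\le\mathrm e^\theta$, it follows that $q_i\le2\rho^i$.

If $\ell<L$, then (4.9) and (4.12) give
$$
B_\ell^k\le C_0\rho^{k+\ell}V_{\ell+1}+C_0\rho^{k+3\ell}\mathrm e^{-\theta\ell^\nu}\le C_0\rho^{k+\ell}V_\ell .
$$
On the leaves, $B_L^k\le C_0w_L\rho^{\max\{\pi(k),0\}}$, whatever the sign of $\pi(k)$. Since $\pi(k)\ge k-2L$,
$$
B_L^k\le C_0\rho^{3L+k-2L}\mathrm e^{-\theta L^\nu}\le C_0\rho^{k+L}V_L .
$$
This proves (4.13).

By (4.8), the output error is at most
$$
C\mathrm e^{\kappa T}\rho^K\le C\exp\bigl(C_2T\sqrt R-R/2\bigr)\le C\mathrm e^{-R/4}.
$$
The assertion follows with $c=\theta/2$. ∎

The parameters $R$ and $\kappa$ occur only in the proof. The iteration itself does not depend on any smoothness parameter.

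**Corollary 1.** *Let Assumptions 1 and 2 hold with $\nu\in(0,1]$. For every $p>0$ and every integer $N\ge3$, the pipelined iteration produces $\widehat X$ with*
$$
\Bigl(\mathbb E\max_{0\le n\le N}\|\widehat X(t_n)-X(t_n)\|^2\Bigr)^{1/2}\le N^{-p}.
$$
*Its critical path is at most $C(1+p)(\log N)^{2-\nu}$, and its work is at most $C(1+p)N(\log N)^{1-\nu}$.*

*Proof.* Let $L$ be minimal with $L2^L\ge N$, and take $J=L$. Then $L2^L\le4N$ and $L\asymp\log N$. Keep $h=T/N$ and extend the grid to $L2^L$ steps, so that the final time is at most $4T$. Bound the maximum of the squared errors by their sum. By Theorem 4.1, $K=\lceil C(1+p)L^{2-\nu}\rceil$ iterations suffice. Lemma 1 gives the costs. ∎

For $\nu=1$, the schedule in Lemma 1 uses $O(N/\log N)$ processors, one for each interval of the tree. Each exchanges single vectors or increments with its parent and children. In the unit-cost model, the speedup over sequential integration is therefore proportional to the number of processors.

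## 5 Lower bounds and the optimal critical path

We now show that the dependence on $\nu$ in Corollary 1 cannot be improved.

**Theorem 5.1.** *Let $\nu\in[0,1]$ and $\alpha\in(0,1]$. For every sufficiently small $\varepsilon>0$ there is a Euclidean space $H$ of dimension $O(\log^3(1/\varepsilon))$ with the following property. Take $U=\mathbb R$, $A=0$, $\Lambda=\mathrm{Id}$, $u_0=0$, and $T=1$. Suppose that a parallel algorithm with at most $\exp(\frac1{40}\log^2(1/\varepsilon))$ processors returns $u(1)$ with root-mean-square error at most $\varepsilon$ for all $C^\infty$ coefficients satisfying Assumptions 1 and 2 with $M=1$. Then it uses at least $c\,\Gamma_\nu(1/\varepsilon)$ rounds. This remains true if a query returns all derivatives of the coefficients at the chosen point.*

The proof uses a chain of stochastic integrals. The value of each integral determines where the next integrand must be evaluated. To locate that value, some processor must collect a fixed fraction of $n$ independent pieces of information, which takes about $\log n$ rounds. The smoothness class determines how many links fit above the error level $\varepsilon$.

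### 5.1 A random family of equations

Fix a nonzero $\psi\in C_c^\infty((0,1))$ with $0\le\psi\le1$, and let $c_\psi=\|\psi\|_{L^2}$. Set
$$
n=\lfloor\varepsilon^{-1/6}\rfloor,\qquad \lambda=\log n,\qquad d=\lceil20\lambda^2\rceil,\qquad \bar\omega=\omega(n^{-3}),\qquad \mu=\bar\omega\lambda^{-6},
$$
$$
q=1+\Bigl\lfloor\frac{\lambda}{\log(1/\mu)}\Bigr\rfloor,\qquad a_j=\frac{\mu^j}{n},\qquad \delta_j=\frac{c_\psi a_j}{8\sqrt q},\qquad \varrho=\frac1{20dq}.
$$
We have $n^{-3}\le\bar\omega\le1$. For small $\varepsilon$, it follows that
$$
q\le\lambda,\qquad a_{q-1}\ge n^{-2},\qquad \delta_q\ge cn^{-5}\lambda^{-13/2}\ge4\varepsilon. \tag{5.1}
$$

Let $\chi\in C_c^\infty((0,1)^d)$ be a product of one-dimensional cutoffs with $0\le\chi\le1$ and $\chi=1$ on $[\varrho,1-\varrho]^d$. We can arrange that $\|\chi'\|\le C\sqrt d/\varrho$ and $\|\chi''\|\le Cd/\varrho^2$.

Divide $[0,1)$ into $q$ equal windows, and each window into $n$ equal slots. The function
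$$
\psi_{j,i}(t):=\psi\bigl(qnt-(j-1)n-i+1\bigr)
$$
is supported in slot $i$ of window $j$.

Choose shifts $\zeta_j$ uniformly in $[0,1)^d$, and *entries* $s_{j,\mathbf c,i}$ uniformly in $\{-1,1\}^d$, for $1\le j\le q$, $\mathbf c\in\mathbb Z^d$, and $1\le i\le n$. All are independent of each other, of $W$, and of the algorithm's seed. We call $(s_{j,\mathbf c,i})_{i=1}^n$ the *row* $(j,\mathbf c)$.

Let $H=\mathbb R\times(\mathbb R^d)^q$, with elements $y=(y_0,y_1,\dots,y_q)$. Set $F=(1,0,\dots,0)$ and $G=(0,G_1,\dots,G_q)$, where
$$
G_1(y)=a_1\sum_{i}\psi_{1,i}(y_0)\,s_{1,\mathbf 0,i},
$$
$$
G_j(y)=a_j\sum_{i,\mathbf c}\psi_{j,i}(y_0)\,\chi\Bigl(\frac{y_{j-1}}{\delta_{j-1}}-\zeta_{j-1}-\mathbf c\Bigr)s_{j,\mathbf c,i},\qquad 2\le j\le q.
$$

**Lemma 7.** *For small $\varepsilon$, every realization of $(F,G)$ is $C^\infty$ and satisfies Assumptions 1 and 2 with $M=1$.*

*Proof.* The summands of $G$ have disjoint supports, which form a locally finite family. Thus $G$ is smooth and $\|G\|\le a_1\sqrt d\le1$. Each of the first two differentiations of a summand of $G_j$ costs a factor of at most
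$$
C\Bigl(qn+\frac{\sqrt d}{\varrho\,\delta_{j-1}}\Bigr)\le\frac{C\lambda^{9/2}}{a_{j-1}}.
$$
By (5.1), for small $\varepsilon$,
$$
\|G'\|\le C\lambda^{11/2}\mu\le\bar\omega/2,\qquad \|G''\|\le C\lambda^{10}\mu n^2\le\bar\omega n^3 .
$$
This gives Assumption 1. The four-term difference in Assumption 2 is at most $\|v\|\,\bar\omega\min\{1,n^3\delta\}$, where $\delta=\|x-y\|$. For $\delta\ge n^{-3}$ we have $\bar\omega\le\omega(\delta)$. For $\delta<n^{-3}$ we have $\bar\omega n^3\delta\le\omega(\delta)$, because $t-\alpha t^\nu$ is nondecreasing for $t\ge1$. ∎

The variables $Z_{j,i}:=\int_0^1\psi_{j,i}\,\mathrm dW$ are independent centered Gaussians with variance $c_\psi^2/(qn)$. Starting from $\mathbf c_0=\mathbf 0$, define
$$
z_j:=a_j\sum_{i=1}^nZ_{j,i}\,s_{j,\mathbf c_{j-1},i},\qquad \mathbf c_j:=\lfloor z_j/\delta_j-\zeta_j\rfloor, \tag{5.2}
$$
where the integer part is taken coordinatewise.

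**Lemma 8.** *With probability at least $9/10$, the last block of $u(1)$ equals $z_q$.*

*Proof.* The shift $\zeta_j$ is independent of $z_j$, so the fractional part of $z_j/\delta_j-\zeta_j$ is uniform on $[0,1)^d$. With probability at least $1-2\varrho dq=9/10$, all these fractional parts lie in $[\varrho,1-\varrho]^d$.

The scalar component of $u(t)$ equals $t$. Block $j$ changes only during window $j$, and block $j-1$ is constant during that window. On the event just described, induction on $j$ shows that the relevant cutoff equals one and that block $j$ ends at $z_j$. ∎

### 5.2 Propagation of information

A query at $y$ *addresses* the entry $(j,\mathbf c,i)$ if $y_0$ lies in slot $i$ of window $j$ and $\mathbf c=\lfloor y_{j-1}/\delta_{j-1}-\zeta_{j-1}\rfloor$. For $j=1$ we take $\mathbf c=\mathbf 0$. A query addresses at most one entry. That entry and the shifts determine $G$ and all its derivatives at $y$. We may therefore reveal the shifts to all processors and let each query return the entry it addresses.

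Let $r_0:=\lfloor\log_2(n/4)\rfloor$.

**Lemma 9.** *Consider a parallel algorithm with $P\le\mathrm e^{\lambda^2}$ processors and $qr_0$ rounds, and let $\hat z$ be the last block of its output. Then, uniformly over such algorithms,*
$$
\mathbb P\bigl(|\hat z-z_q|_\infty\le\delta_q/2\bigr)\to0\qquad\text{as }\varepsilon\to0 .
$$

*Proof.* Let $\mathcal W$ be the event that, for every $j$, at least $n/2$ indices $i$ satisfy $Z_{j,i}^2\ge c_\psi^2/(4qn)$. Each of these inequalities has probability greater than $0.6$. Chebyshev's inequality gives $\mathbb P(\mathcal W^c)\le25q/n$.

For $1\le j<q$, let $\mathcal H_j$ be the event that some query in the first $jr_0$ rounds addresses the row $(j+1,\mathbf c_j)$. Let $\mathcal H_0=\emptyset$, and let $\mathcal H_q$ be the event in the statement. We claim that
$$
\mathbb P(\mathcal H_j\cap\mathcal H_{j-1}^c\cap\mathcal W)\le Pqr_0\,(29/32)^d,\qquad 1\le j\le q. \tag{5.3}
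$$

Fix $j$, and denote the row $(j,\mathbf c_{j-1})$ by $\mathbf s$. Condition on $W$, the seed, the shifts, and all entries outside this row. The label $\mathbf c_{j-1}$ depends only on $W$, the shifts, and entries with first index less than $j$. Hence the entries of $\mathbf s$ are still independent and uniform.

Modify the run by answering with a fixed sign vector whenever a query in the first $(j-1)r_0$ rounds addresses $\mathbf s$. On $\mathcal H_{j-1}^c$ the modified and original runs coincide. In the modified run, all memories up to round $(j-1)r_0$ are fixed by the conditioning.

After $t$ further rounds, the memory of any given processor can be computed by adaptively reading at most $2^t-1$ entries of $\mathbf s$. This follows by induction on $t$. One computes its previous memory, then the previous memory of the processor it selects, and then reads at most one more entry.

Consequently, any given query point in the first $jr_0$ rounds is determined by adaptively reading at most $n/4$ entries of $\mathbf s$. For $j=q$, the same holds for the output. Fix one such query, or the output, and condition also on the entries read. The unread entries remain independent and uniform.

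By (5.2), the $d$ coordinates of $z_j$ are now independent. Each is a constant plus a Rademacher sum $\Upsilon$. On $\mathcal W$, the variance of this sum satisfies
$$
\sigma^2=a_j^2\sum_{i\text{ unread}}Z_{j,i}^2\ge a_j^2\cdot\frac n4\cdot\frac{c_\psi^2}{4qn}=4\delta_j^2 .
$$
Since $\mathbb E\Upsilon^4\le3\sigma^4$, the Paley–Zygmund inequality gives $\mathbb P(|\Upsilon|\ge\sigma/2)\ge3/16$. By symmetry, each of the two tails has probability at least $3/32$. An interval of length $\delta_j<\sigma$ misses one of them, so it has probability at most $29/32$.

For the query to address the row $(j+1,\mathbf c_j)$, every coordinate of $z_j$ must lie in a prescribed interval of length $\delta_j$. The same is needed for the output to satisfy $\mathcal H_q$. The conditional probability is thus at most $(29/32)^d$. A union bound over at most $Pqr_0$ queries proves (5.3).

If $\mathcal H_q$ occurs, then $\mathcal H_j\cap\mathcal H_{j-1}^c$ occurs for some $j$. Since $(29/32)^d\le\mathrm e^{-1.9\lambda^2}$,
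$$
\mathbb P(\mathcal H_q)\le25q/n+q^2r_0\,\mathrm e^{-0.9\lambda^2}\to0 .\qquad∎
$$

*Proof of Theorem 5.1.* The dimension of $H$ is $1+qd=O(\lambda^3)$. For small $\varepsilon$, the number of processors is at most $\mathrm e^{\lambda^2}$.

Suppose that the algorithm uses at most $qr_0$ rounds. By Lemmas 8 and 9 and by (5.1), its error exceeds $2\varepsilon$ with probability at least $1/2$. Its mean-square error, averaged over the random coefficients, is then at least $2\varepsilon^2$. By Lemma 7, some admissible pair of coefficients violates the assumed accuracy. The number of rounds therefore exceeds
$$
qr_0\ge\frac{\lambda r_0}{\log(1/\mu)}\ge\frac{c\lambda^2}{\lambda^\nu+\log\lambda}\ge c\,\Gamma_\nu(1/\varepsilon).\qquad∎
$$

### 5.3 Matching bounds

Fix $T=1$, the constants $C_A,M,\gamma,\eta,\alpha$, and exponents $p>0$ and $p'\ge2$. Let $\mathsf D_\nu(N)$ be the least $r$ with the following property. For every admissible $(H,U,A,\Lambda,u_0)$, some parallel algorithm with at most $N^{p'}$ processors and $r$ rounds returns $X(t_N)$ with root-mean-square error at most $N^{-p}$, for all $(F,G)$ satisfying Assumptions 1 and 2.

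**Theorem 5.2.** *As $N\to\infty$,*
$$
\mathsf D_\nu(N)\asymp\begin{cases}(\log N)^{2-\nu},&0<\nu\le1,\\[4pt] \dfrac{\log^2N}{\log\log N},&\nu=0.\end{cases}
$$
*The implied constants depend on $\nu$ and the fixed parameters.*

*Proof.* For the equations in Theorem 5.1, $X$ is the Euler–Maruyama approximation. Their coefficients are bounded by one and have Lipschitz constant at most one. The standard argument with Itô's isometry and Gronwall's inequality [6, Section 10.2] gives $\|X(t_N)-u(1)\|_{L^2(\Omega;H)}\le CN^{-1/2}$, with $C$ independent of the dimension. Theorem 5.1 with $\varepsilon=N^{-p}+CN^{-1/2}$ proves the lower bounds.

For $\nu>0$, the upper bound is Corollary 1. For $\nu=0$, we use the classical Picard iteration. Set $y^0(t_n)=u_0$ and $y^{k+1}(0)=u_0$, and define
$$
y^{k+1}(t_{n+1})=S(h)y^{k+1}(t_n)+\bigl[\Phi_{(t_n,t_{n+1}]}(y^k(t_n))-S(h)y^k(t_n)\bigr].
$$
The brackets can be evaluated simultaneously. The remaining linear recursion is a prefix computation involving only the operators $S(t)$. It has work $O(N)$ and critical path $O(\log N)$ [13].

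Let $e_k:=\max_n\mathrm e^{-\kappa t_n}\|y^k(t_n)-X(t_n)\|_{L^2(\Omega;H)}$. Lemma 3 gives $e_0\le C$, while (4.1) and Lemma 2 give $e_{k+1}\le C\kappa^{-\beta}e_k$. With $\kappa=\log N$, the unweighted error is at most $CN\bigl(C(\log N)^{-\beta}\bigr)^k$. This is below $N^{-p}$ after $O(\log N/\log\log N)$ iterations. ∎

## 6 Conclusion

For semilinear parabolic stochastic equations with bounded Lipschitz coefficients, the optimal worst-case critical path is determined by the smoothness class of the coefficients. Under the Hölder condition, pipelined MGRIT reproduces the fine trajectory to any fixed algebraic accuracy with the same orders of work and critical path as a prefix sum. For each $\nu<1$, no algorithm in our model with polynomially many processors has a logarithmic critical path on the whole class.

The upper bounds treat the action of the semigroup as a unit-cost operation. They do not cover the implicit Euler coarse propagators of [18] or unbounded coefficients, and we have not measured runtimes. The lower bounds use multiplicative noise and a dimension that grows with the accuracy. They make no claim about an individual equation. The optimal critical path for additive noise with a merely Lipschitz drift is not determined here.
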